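\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Obstructions to Markov synthesis for risk-aware controlled martingale problems}
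\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-aware control problem can be solved by optimizing over solutions of the forward equation for the state and the running cost, and then reading a feedback off the optimizer. The closed loop may be ill posed, so a further rule is needed to obtain a Markov process. We prove that two natural kinds of rule cannot exist in general. For a noise-free system with a scalar state and a signed cost rate, we construct a solution of the forward equation that has Markov realizations, each of which has different transition probabilities on two time intervals with identical distributions and feedback. Hence no rule that is local in time and invariant under time shifts always returns a Markov process. The feedback can have any concave spatial modulus of continuity that fails Osgood's condition, and this is sharp. We also show that no Borel rule returns a Markov realization whenever one exists. Finally, we give one unconstrained piecewise deterministic control problem, and a family of convex law invariant risk functions, for which optimal Markov processes cannot be selected in a Borel way.
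\end{abstract}

\section{Introduction}

Consider the problem of minimizing
\begin{equation}\label{eq:problem}
\rho\left(\int_0^T c(x_t,a_t,t)\,\D t+v(x_T)\right)
\end{equation}
over solutions of a controlled martingale problem, where $\rho$ is a law invariant risk function. The dynamic analytic method of Isoh\"at\"al\"a and Haskell \cite{IH} treats it in two steps. First, one optimizes over solutions $\mu$ of the forward equation for $z=(x,y)$, where $y$ is the cost accumulated so far. Second, one disintegrates $\mu$ to obtain a feedback in $(t,x,y)$. Under the assumptions of \cite[Theorems 3.2 and 3.3]{IH}, some process driven by this feedback has the marginals $\mu$, and so is optimal if $\mu$ is.

The second step gives a Markov \emph{control}, which is less than a Markov \emph{process}. The closed loop can have many solutions with the marginals $\mu$, and they can carry information from the past to the future that is not contained in $z_t$. If the state and the running cost are to be all the memory of the optimal system, one needs a rule that turns $\mu$ into transition probabilities. We call this step \emph{synthesis}.

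Two neighboring problems have such a rule. In unconstrained risk-neutral control, Krylov's selection produces an optimal Markov process by countably many successive linear minimizations \cite{Krylov,SV,ENJ}. For motion on the real line with prescribed marginals, the Markov-quantile process of Boubel and Juillet \cite{BJ1,BJ2} computes each transition from the marginals on the corresponding time interval. Problem~(\ref{eq:problem}) falls outside both cases: its objective is not linear in the law, and the running cost adds a dimension. We show that neither kind of rule extends to it.

The mechanism is easy to describe. A block of the dynamics has to carry one bit across a time interval. It contains many copies of a smaller block. It uses most of them to test whether the smaller block is reliable, and hands the bit to a central copy only if the test is passed. Otherwise it keeps the bit. If identical copies behave identically, every block is reliable, whatever the smaller one does. So every test is passed, and the bit is handed down through all scales. At one instant it is then invisible in the state, and a Markov process must lose it. This is a contradiction.

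\subsection{Related literature}

\paragraph*{Processes with given marginals}
Solutions of forward and adjoint equations are lifted to processes in \cite{BB,KS} and, for the continuity equation, in \cite[Theorem 8.2.1]{AGS}. The Markov property of a lift is obtained in \cite{ABG,RR,BCR} under additional hypotheses such as uniqueness or extremality. Pitcho \cite{Pitcho} studies when making a law Markov at more and more times leads to a Markov limit. Boubel and Juillet need no such hypotheses on the line, and they ask whether their process generalizes to higher dimensions \cite[Section 8]{BJ2}. Our first theorem shows that no generalization can remain local and time-invariant. The multidimensional martingale counterexamples of \cite{PRS} concern right-continuous filtrations. We use only the simple Markov property in the natural filtration.

\paragraph*{Selection by regularization}
Ill-posed flows in which information moves to infinitely small scales and back are classical \cite{Depauw}. Smoothing a rough vector field need not select a unique solution \cite{CCS,DG}. The closest earlier result that we know is due to Huysmans and Titi \cite{HT}. Their vanishing viscosity limit mixes a scalar and then unmixes it, so this particular regularization has a limit with memory. Our example defeats all local, time-invariant rules at once.

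\paragraph*{Sources of the construction}
The infinite regress was suggested by Yablo's paradox \cite{Yablo} and by Moore's theorem on idempotent means \cite{Moore}. Testing a device without putting the message at risk is the idea of interaction-free measurement \cite{Kwiat}. We implement it by countercurrent exchange, in which pairwise averaging almost swaps the contents of two reservoirs, see {e.g.} \cite{MP}.

\subsection{Contributions}

(\emph{i}) For a scalar state with directly controlled velocity and signed cost rate, we prove that no local, time-invariant synthesis rule always gives a Markov process. For feedbacks with a given concave modulus of continuity, such a rule exists exactly when the modulus satisfies Osgood's condition. (\emph{ii}) For the same system, we prove that no Borel rule gives a Markov realization whenever one exists, even if locality and time-invariance are dropped. (\emph{iii}) We transfer the second obstruction to the optimal processes of one unconstrained problem with jumps, with convex risk functions indexed by a benchmark distribution. These are results about selection. We do not exhibit a solution of the forward equation that has no Markov realization.

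Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states and proves the main results, Section~\ref{sec:schemes} applies them to approximation schemes, and Section~\ref{sec:concl} concludes. Three auxiliary proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
The probability measures on a Polish space $E$ are denoted $\Pp(E)$ and carry the weak topology. We write $|\cdot|$ for the Euclidean norm and for cardinality, and set $\ee\deq(1,0)$. A process is \emph{Markov} if, at every deterministic time, its past and future are conditionally independent given its present value.

\subsection{The forward equation and its realizations}

The state is $x\in\RR$ and the action is $a=(a_1,a_2)\in\Act\deq[-1,1]^2$. The dynamics are $\dot x=a_1$ and the cost rate is $c=a_2$. The augmented process $z=(x,y)$ thus has the generator $Hf(z,a)=a\cdot\nabla f(z)$ on $\RR^2$.

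\begin{defn}
A \emph{flow} on a compact interval $I$ is a measurable map $\mu:I\to\Pp(\RR^2\times\Act)$ whose $\RR^2$-marginals $m_t$ satisfy
\begin{equation}\label{eq:KFE}
\int f\,\D m_t-\int f\,\D m_s=\int_s^t\int Hf\,\D\mu_r\,\D r\quad\forall f\in C_c^1(\RR^2),\ s,t\in I.
\end{equation}
Its \emph{feedback velocity} is $b(t,z)\deq\int a\,\mu_t(\D a\mid z)$. A \emph{lift} of $\mu$ is a law on $C(I,\RR^2)$ with marginals $m_t$. A \emph{realization} is a lift under which $z_t-z_s=\int_s^tb(r,z_r)\,\D r$ for all $s,t$, almost surely.
\end{defn}

Flows that agree at almost every time are identified. Flows on $[0,1]$ are topologized by weak convergence of the measures $\mu_t(\D z\times\D a)\,\D t$. Every flow has a realization \cite[Theorem 8.2.1]{AGS}.

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega>0$ elsewhere. An \emph{$\omega$-flow} is a flow of the form $\mu_t=m_t(\D z)\delta_{b(t,z)}(\D a)$, where $b$ is Borel and both components of $b(t,\cdot)$ have modulus of continuity $\omega$ for every $t$.

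\begin{assumption}\label{assu}
The modulus $\omega$ fails Osgood's condition, that is, $W(r)\deq\int_0^r\D s/\omega(s)$ is finite for $r>0$.
\end{assumption}

For instance, $\omega(r)=r\log^2r$ near zero is allowed. The feedback is then H\"older continuous with every exponent below one.

\subsection{Synthesis rules}

\begin{defn}
Consider a class of flows that is closed under restriction to subintervals and under translation of time. A \emph{synthesis rule} assigns a realization to each flow in the class. It is \emph{local} if it commutes with restriction, \emph{time-invariant} if it commutes with translation, and \emph{Markov} if all its values are Markov.
\end{defn}

\begin{defn}
Intervals $[s,s+h]$ and $[s',s'+h]$ form a \emph{repetition} of $\mu$ if $\mu_{s+r}=\mu_{s'+r}$ for almost every $r\in[0,h]$. The repetition is \emph{rational} if $s,s',h$ are rational. A process \emph{respects} it if $(z_s,z_{s+h})$ and $(z_{s'},z_{s'+h})$ have the same law.
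\end{defn}

A realization chosen by a local, time-invariant rule respects every repetition.

\begin{rem}
On the line, the Markov-quantile process is the unique Markov process with the given marginals whose transition between any two times is a limit of products of quantile couplings at intermediate times \cite[Theorem A]{BJ1}. This description is preserved by restriction and translation. The process also represents the continuity equation when the curve of marginals has finite energy \cite{BJ2}. So the obstruction below appears only when the running cost is added to the state.
\end{rem}

\begin{rem}
Cost rates in \cite{IH} are non-negative. Taking $c=1+a_2$ replaces $y_t$ by $y_t+t$ and does not affect the Markov property. Our results hold for that cost rate too, with time-invariance understood as invariance under translations of both time and accumulated cost.
\end{rem}

\subsection{Risk-aware objectives}

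For a benchmark $\nu\in\Pp([0,2])$ and a bounded cost $X$, let
\begin{equation}\label{eq:rho}
\rho_\nu(X)\deq\inf\left\{r\in\RR\Bigm|\EE[(X-r-s)_+]\le\int(x-s)_+\,\nu(\D x)\ \ \forall s\in\RR\right\}.
\end{equation}
This is the least amount that must be subtracted from $X$ for it to be dominated by $\nu$ in the increasing convex order, see \cite{BMW}. It is law invariant, monotone, cash-additive and convex.

\section{Obstructions to Markov synthesis}\label{sec:main}

\paragraph*{Main results}

The first theorem rules out local, time-invariant rules. It needs no measurability of the rule.

\begin{thm}\label{thm:local}
Under Assumption~\ref{assu}, there is an $\omega$-flow on $[0,1]$, started from two atoms on $\{y=0\}$ and finitely supported at almost every time, such that: (i) it has a Markov realization; (ii) no Markov lift of it respects all its rational repetitions.
\end{thm}

\begin{cor}\label{cor:osgood}
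Let $\omega$ be a modulus. The class of $\omega$-flows has a local, time-invariant Markov synthesis rule if and only if $\int_0^1\D s/\omega(s)=\infty$.
\end{cor}

\begin{proof}
If the integral diverges, solutions of $\dot z=b(t,z)$ are unique by Osgood's theorem. Each $\omega$-flow then has exactly one realization, and its future is a function of its present. This gives the rule. Otherwise Theorem~\ref{thm:local} applies.
\end{proof}

A rule could escape this theorem by using the absolute time or the whole flow. The second theorem shows that it still cannot be Borel, even if it only has to approximate one correlation.

\begin{thm}\label{thm:borel}
Under Assumption~\ref{assu}, there is a compact set $\mathfrak K$ of $\omega$-flows on $[0,1]$ for which no Borel function $\psi:\mathfrak K\to\RR$ has the following property: whenever $\mu\in\mathfrak K$ has a Markov realization, it has one with
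\[
\bigl|\psi(\mu)-\EE[\sgn(x_0)\sgn(x_1)]\bigr|\le1/3.
\]
In particular, no Borel map assigns a Markov realization to every flow in $\mathfrak K$ that has one.
\end{thm}

The third theorem shows that risk-aware optimization can force these flows, without any constraints on the marginals.

\begin{thm}\label{thm:risk}
There is an unconstrained controlled martingale problem on $[0,1]$, with state space $\RR^2\times([0,1]\cup\{2\})$, action space $\Act$, bounded drift and jump rate, zero cost rate and a bounded continuous terminal cost, that has the following property. No Borel map on $\Pp([0,2])$ assigns to $\nu$ the law of a $\rho_\nu$-optimal Markov state process whenever such a process exists.
\end{thm}

\paragraph*{Proofs of main results}

We first build the finite test, then embed a hierarchy of tests in the plane, and then analyze the Markov lifts.

\subsection{A circuit that tests its own parts}

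A \emph{circuit} consists of a finite set $V$, a finite set $S$ of \emph{sites}, bijections $(j_i,\sigma_i):V\to S\times\{\pm1\}$ for $1\le i\le N$, and a distinguished step $*\in\{1,\dots,N\}$. At step $i$, the elements of $V$ are paired according to their site $j_i$.

Parameters $q_i(j)\in[-1,1]$ define a Markov chain $v_0,\dots,v_N$ on $V$. The initial value is uniform. At step $i$ the chain switches to its partner with probability $(1-q_i(j))/2$, where $j=j_i(v_{i-1})$, and otherwise stays. Every $v_i$ is uniform. We set
\[
\Phi(q)\deq\EE[\sigma_*(v_0)\sigma_*(v_N)].
\]
Changing the parameters of one step by at most $h$ changes $\Phi$ by at most $h$.

\begin{lem}\label{lem:circuit}
For each $\epsilon\in(0,1)$ there is a circuit with the following properties.

(a) If $q_i(j)$ does not depend on $i$, then $\Phi(q)\ge1-2\epsilon$.

(b) If $|q_i(j)|\le1/2$ for all $i\ne*$ and all $j$, then $\Phi(q)\ge1-2\epsilon$.

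(c) If $q_i(j)\ge1-\epsilon/N$ for all $i\ne*$ and all $j$, then the probability of a switch at some step other than $*$ is at most $\epsilon$, and $\bigl|\Phi(q)-|S|^{-1}\sum_jq_*(j)\bigr|\le2\epsilon$.
\end{lem}

\begin{proof}
Part (c) holds for every circuit. It follows from a union bound and the identity $\EE[\sigma_*(v_{*-1})\sigma_*(v_*)]=|S|^{-1}\sum_jq_*(j)$.

Choose positive integers $L,K$, then $\eta\in(0,1/2]$, and then a positive integer $R$, so that
\[
1/L\le\epsilon/3,\qquad2/\sqrt{2K}\le\epsilon/3,\qquad(K^2+1)\eta\le\epsilon/3,\qquad(1-\eta)^R\le\eta.
\]
Let $V$ consist of the tuples $(l,\sigma,\tau,k,d)$ with $1\le l\le L$, $1\le k\le K$ and $\sigma,\tau,d\in\{\pm1\}$, and let $|S|=|V|/2$. Here $\sigma$ is the message, $\tau$ is a place to keep it, and $d$ is a dummy bit.

The \emph{contact} $(l,k,k')$ pairs $(l,+,-,k,d)$ with $(l,-,+,k',d)$ for both values of $d$. It pairs every other element with the one obtained by reversing $d$. It consists of $2R^l|S|$ consecutive steps with this pairing. The pairs are moved cyclically through the sites, so that each pair occupies each site $2R^l$ times. The net switching probability of a pair is $(1-Q)/2$, where $Q$ is the product of the parameters that it meets. The \emph{exchanger} consists of all contacts in lexicographic order.

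The circuit is an exchanger, followed by two identical middle steps, followed by a second exchanger. In the middle steps $\sigma_i=\sigma$, and the site is determined by the other coordinates. The first middle step is $*$. The coordinate $l$ never changes, and we condition on it.

Suppose first that $Q=0$ in all contacts of index $l$. If $\sigma=\tau$, the exchanger changes only $d$. Otherwise, ignoring $d$, regard $(+,-,k)$ as row $k$ and $(-,+,k')$ as column $k'$ of a square array. After taking part in contact $(k,k')$, the chain proceeds to $(k,k'+1)$ or $(k+1,k')$ with equal probabilities, until it leaves the array. Let $Z$ be the number of tails before the $K$th head in fair coin tossing. It has mean $K$ and variance $2K$. A chain started in row $k$ ends in a row with probability $\PP[Z\le K-k]$. The average over $k$ is
\[
\frac{\EE[(K-Z)_+]}{K}=\frac{\EE|K-Z|}{2K}\le\frac1{\sqrt{2K}}.
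\]
The same holds for columns. Thus, for a uniform input, the exchanger turns $(\sigma,\tau)$ into $(\tau,\sigma)$ except with probability at most $1/\sqrt{2K}$.

Suppose next that $|Q|\le\eta$ in all contacts of index $l$. Coupling with the case $Q=0$ adds at most $K^2\eta/2$ to this probability. Both exchangers receive a uniform input. If both succeed, the first moves the message to $\tau$, the middle steps leave $\tau$ unchanged, and the second moves the message back. Hence
\begin{equation}\label{eq:keep}
\PP[\sigma_*(v_N)\ne\sigma_*(v_0)\mid l]\le2/\sqrt{2K}+K^2\eta\le2\epsilon/3.
\end{equation}
In case (b), $|Q|\le2^{-R}\le\eta$ in every contact, which proves (b).

In case (a), write $q_i(j)=q(j)$ and $\theta\deq\prod_jq(j)^2$. Every contact of index $l$ has $Q=\theta^{R^l}$. If this is at most $\eta$, Eq.~(\ref{eq:keep}) holds. If it is at least $1-\eta$, then $q(j)^2\ge1-\eta$ for every $j$. Each of the $2K^2$ contacts of index $l$, and the two middle steps taken together, then cause a net switch with probability at most $\eta/2$. So the message changes with probability at most $\epsilon/3$. Finally, at most one $l$ falls under neither case, because $\theta^{R^l}<1-\eta$ implies $\theta^{R^{l'}}\le\eta$ for all $l'>l$. The total probability of error is at most $1/L+2\epsilon/3\le\epsilon$.
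\end{proof}

Put $\epsilon_0\deq1/40$. Given $\epsilon_n$, take the circuit of Lemma~\ref{lem:circuit} and denote its data by $V_n,S_n,N_n,\Phi_n$. Set
\[
\delta_n\deq\epsilon_n/N_n,\qquad\epsilon_{n+1}\deq\delta_n/4,\qquad\alpha_n\deq2\sum_{k\ge n}\epsilon_k.
\]
Then $\alpha_n\le4\epsilon_n$, and so
\begin{equation}\label{eq:alpha}
\alpha_0\le1/10,\qquad\alpha_n=2\epsilon_n+\alpha_{n+1},\qquad2\epsilon_{n+1}\le\alpha_{n+1}\le\delta_n\le1/2.
\end{equation}

\subsection{Construction of the flows}

\paragraph*{Time}
A \emph{word} of level $n$ is a sequence $w=(i_0,\dots,i_{n-1})$ with $1\le i_k\le N_k$. Its \emph{central child} $w*$ is obtained by appending the distinguished step of circuit $n$. Its other children $wi$ are \emph{side children}. Let $I_\emptyset\deq[0,1]$. Divide $I_w$ into $2N_n+1$ closed intervals of equal length, called, from left to right,
\[
J_{w,0},\ I_{w1},\ J_{w,1},\ \dots,\ I_{wN_n},\ J_{w,N_n}.
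\]
The intervals $I_w$ of level $n$ have rational endpoints, a common length $T_n$, and total length at most $2^{-n}$.

\paragraph*{Space}
By Assumption~\ref{assu} we can choose $r_n>0$ such that
\begin{equation}\label{eq:radii}
r_{n+1}\le\frac{r_n}{12|S_n|},\qquad6r_n+2|V_n|^2W(6r_n)\le\frac{T_{n+1}}3.
\end{equation}
Identify $S_n$ with $\{1,\dots,|S_n|\}$, and put $p_n(j)\deq(jr_n/|S_n|)\ee$. An \emph{address} of level $n$ is an element $\kappa=(\kappa_0,\dots,\kappa_{n-1})$ of $S_0\times\dots\times S_{n-1}$. Its \emph{cell} is the closed ball of radius $3r_n$ around $p(\kappa)\deq\sum_kp_k(\kappa_k)$. By Eq.~(\ref{eq:radii}), the cell of $\kappa j$ lies in that of $\kappa$, and distinct cells of level $n$ are at distance at least $6r_n$. The same sum defines $p(\kappa)$ for infinite addresses.

For circuit $n$, define configurations of points on the $x$-axis, indexed by $v\in V_n$:
\[
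\xi_0(v)=\xi_{N_n+1}(v)\deq\sigma_*(v)r_n\ee,\qquad
\xi_i(v)\deq p_n(j_i(v))+\sigma_i(v)r_{n+1}\ee\quad(1\le i\le N_n).
\]
\emph{Transfer $i$} carries $\xi_i$ to $\xi_{i+1}$ in three straight moves. It raises the points to distinct heights in $(0,r_n]$, slides them horizontally, and lowers them. The points stay within distance $3r_n$ of the origin. They are distinct, except at the start of transfer $0$ and the end of transfer $N_n$. An \emph{erasure} consists of two straight moves, in which the points $\pm r_n\ee$ go to the origin and then return.

\begin{lem}\label{lem:clock}
Each straight move of level $n$ can be run in any prescribed time $T\ge T_{n+1}/3$, along paths $\gamma_v$ that in the interior of the time interval are continuously differentiable and satisfy
\[
|\dot\gamma_v|\le1,\qquad|\dot\gamma_v-\dot\gamma_{v'}|\le\omega(|\gamma_v-\gamma_{v'}|).
\]
\end{lem}

The proof is in the Appendix. For each level we fix such paths, giving time $T_{n+1}/3$ to each move of a transfer and $T_n/2$ to each move of an erasure.

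\paragraph*{The family of flows}
Let $\UU$ be the set of finite sequences of non-negative integers. Each word $w$ has a \emph{type} $(u(w),k(w))$, with $u(w)\in\UU$. The empty word has type $(\emptyset,0)$. If $w$ has type $(u,k)$, its central child has type $(u,k+1)$, and all its side children have type $(uk,0)$, where $uk$ is $u$ with $k$ appended.

Fix $D\subset\UU$, and let $\UU_D$ be the tree of sequences with no proper initial segment in $D$. A word is \emph{active} if $u(w)\in\UU_D\setminus D$. It is \emph{erasing} if $u(w)\in\UU_D\cap D$ and $k(w)=0$. The empty word, and every child of an active word, is of one of these two kinds. No other words will be used. For Theorem~\ref{thm:local} we need only $D=\emptyset$, where all words are active.

Define $m_t^D$ as follows, always with a uniform address $\kappa$ of the level of $w$.
\begin{itemize}
\item If $w$ is active and $t\in J_{w,i}$, it is the law of $p(\kappa)+\gamma_v(t)$. Here $\gamma$ is transfer $i$, run over $J_{w,i}$, and $v$ is uniform and independent of $\kappa$.
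\item If $w$ is erasing and $t\in I_w$, it is defined in the same way from the erasure, run over $I_w$.
\item Every other time is \emph{singular}: it lies in $\bigcap_nI_{w_n}$ for an infinite branch $(w_n)$ of active words. There $m_t^D$ is the law of $p(\kappa)$ for a uniform infinite address.
\end{itemize}
The definitions agree at common endpoints. At both endpoints of a level $n$ interval $I_w$, the measure is uniform on the points $p(\kappa)\pm r_n\ee$. Throughout $I_w$ it is supported in the cells of level $n$. The singular times form a null set.

In the interior of a move, let $b^D(t,\cdot)$ be the velocity of the finitely many atoms of $m_t^D$. It has modulus $\omega$ on these atoms. Within one cell this is Lemma~\ref{lem:clock}. In different cells, velocities differ by at most $\omega(6r_n)$ and positions by at least $6r_n$. Extend each component $\beta$ to the plane by $\min_{z'}(\beta(z')+\omega(|z-z'|))$, where $z'$ runs over the atoms, and truncate to $[-1,1]$. This preserves the modulus, since $\omega$ is subadditive. At all other times set $b^D\deq0$. Finally, let
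\[
\mu_t^D\deq m_t^D(\D z)\,\delta_{b^D(t,z)}(\D a).
\]

Call a function $q$ from words to $[-1,1]$ \emph{consistent} if $q(w)=\Phi_n((q(wi))_i)$ for every active $w$ of level $n$, with parameters that do not depend on the site. Along an infinite active branch $(w_n)$, let $\tilde q_n$ be the value of this expression for $w_n$ when $q(w_{n+1})$ is replaced by zero.

\begin{prop}\label{prop:build}
For every $D$, $\mu^D$ is an $\omega$-flow. It has a Markov realization if there is a consistent $q$ that vanishes on erasing words and satisfies
\begin{equation}\label{eq:criterion}
\liminf_{n\to\infty}|q(w_n)-\tilde q_n|=0
\end{equation}
along every infinite active branch.
\end{prop}

The proof is in the Appendix.

\subsection{Markov lifts}

Consider any lift of $\mu^D$. Almost surely, its path lies in the support of $m_t^D$ at all rational times. By continuity, it stays in a single cell of level $n$ during each interval $I_w$ of level $n$, and it follows a single atom during each transfer. Let $\kappa_w$ be the address of that cell. The path enters $I_w$ at $p(\kappa_w)+\sigma_wr_n\ee$ and leaves at $p(\kappa_w)+\sigma_w'r_n\ee$, for signs $\sigma_w,\sigma_w'$. Put
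\[
q(w,\kappa)\deq\EE[\sigma_w\sigma_w'\mid\kappa_w=\kappa].
\]
Both $(\kappa_w,\sigma_w)$ and $(\kappa_w,\sigma'_w)$ are uniform. Hence, given $\kappa_w=\kappa$ and either value of $\sigma_w$, the sign switches with probability $(1-q(w,\kappa))/2$.

\begin{lem}\label{lem:lift}
Every Markov lift of $\mu^D$ has the following properties.

(i) If $w$ is erasing, then $q(w,\kappa)=0$.

(ii) If $w$ is active of level $n$, then $q(w,\kappa)=\Phi_n\bigl((q(wi,\kappa j))_{i,j}\bigr)$.

(iii) Let $w=w_n$ be active of level $n$, and put $w_{k+1}\deq w_k*$ for $k\ge n$. Suppose that $q(w',\cdot)\ge1-\delta_k$ for every $k\ge n$ and every side child $w'$ of $w_k$. Then $|q(w,\kappa)|\le\alpha_n$ for all $\kappa$.
\end{lem}

\begin{proof}
(\emph{i}) At the midpoint of $I_w$ the position is $p(\kappa_w)$. So the two signs are conditionally independent given $\kappa_w$.

(\emph{ii}) Condition on $\kappa_w=\kappa$, and let $v_i$ label the atom followed during $J_{w,i}$. Then $v_0$ is uniform, $\sigma_w=\sigma_*(v_0)$ and $\sigma_w'=\sigma_*(v_{N_n})$. The labels $v_{i-1}$ and $v_i$ correspond bijectively to the positions at the two endpoints of $I_{wi}$. By the Markov property at the left endpoints, $(v_i)$ is the chain of circuit $n$ with the stated parameters.

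(\emph{iii}) Condition again on $\kappa_w=\kappa$. By the proof of (\emph{ii}) and Lemma~\ref{lem:circuit}(c), $\PP[\sigma_{w_k}\ne\sigma_{w_{k+1}}]\le\epsilon_k$. Thus $\PP[\sigma_w\ne\sigma_{w_M}]\le\alpha_n/2$ for all $M>n$. The sign $\sigma_{w_M}$ is uniform and independent of $\kappa_{w_M}$. Therefore
\begin{equation}\label{eq:invisible}
\bigl|\EE[\sigma_w\varphi(\kappa_{w_M})]\bigr|\le\alpha_n\quad\text{whenever }|\varphi|\le1.
\end{equation}
Let $t$ be the singular time of this branch. The addresses $\kappa_{w_M}$ generate increasing $\sigma$-algebras whose limit is generated by $z_t$. By the Markov property at $t$ and martingale convergence,
\[
\EE[\sigma_w\sigma_w']=\EE\bigl[\sigma_w\EE[\sigma_w'\mid z_t]\bigr]=\lim_{M\to\infty}\EE\bigl[\sigma_w\EE[\sigma_w'\mid\kappa_{w_M}]\bigr].
\]
Now apply Eq.~(\ref{eq:invisible}).
\end{proof}

A \emph{labeling} of $\UU_D$ is a map $\lambda:\UU_D\to\{0,1\}$ that vanishes on $\UU_D\cap D$ and satisfies, for $u\notin D$,
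\[
\lambda(u)=1\iff\lambda(uk)=0\text{ for some }k.
\]
It is \emph{regular} if it vanishes infinitely often along each infinite branch of $\UU_D$. We call $D$ \emph{well-founded} if $\UU_D$ has no infinite branch. In that case well-founded recursion gives exactly one labeling $\lambda_D$, and it is regular.

\begin{prop}\label{prop:label}
(i) If $\UU_D$ has a regular labeling, then $\mu^D$ has a Markov realization.

(ii) If $D$ is well-founded, then every Markov lift of $\mu^D$ satisfies
\[
\bigl|\EE[\sgn(x_0)\sgn(x_1)]-\lambda_D(\emptyset)\bigr|\le1/10.
\]
\end{prop}

\begin{proof}
Let $\lambda$ be a labeling. Put $\ell(w)\deq1$ if $w$ is active and $\lambda(u(w)k)=0$ for some $k\ge k(w)$, and $\ell(w)\deq0$ otherwise. If $k(w)=0$, then $\ell(w)=\lambda(u(w))$. The side children of an active $w$ share one value of $\ell$, which we call the \emph{side label} of $w$. If it is $0$, then $\ell(w)=1$. If it is $1$, then $\ell(w)=\ell(w*)$. By Lemma~\ref{lem:circuit}(b,c) and Eq.~(\ref{eq:alpha}), for $w$ of level $n$,
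\begin{equation}\label{eq:step}
|q_i(j)-\ell(wi)|\le\alpha_{n+1}\ \ \forall i,j\quad\Longrightarrow\quad|\Phi_n(q)-\ell(w)|\le\alpha_n.
\end{equation}
When the side label is $0$, the hypothesis is not needed for $i=*$.

(\emph{i}) Fix $M$. Set $q=\ell$ at level $M$ and on erasing words, and compute $q$ at lower levels from the consistency equation. By Eq.~(\ref{eq:step}), $|q-\ell|\le\alpha_n$ at each level $n\le M$. Each $\Phi_n$ is a polynomial. So a diagonal subsequence as $M\to\infty$ gives a consistent $q$ that satisfies these bounds at all levels and vanishes on erasing words.

It remains to check Eq.~(\ref{eq:criterion}). Whenever $\ell(w_{n+1})=0$, we have $|q(w_n)-\tilde q_n|\le|q(w_{n+1})|\le\alpha_{n+1}$. By regularity, this happens infinitely often on any branch with infinitely many side children. Now take a branch that is eventually central. Either $\ell(w_n)=0$ for all large $n$, and the same bound applies, or the side label of $w_n$ is $0$ infinitely often. For such $n$, both $q(w_n)$ and $\tilde q_n$ lie in $[1-2\epsilon_n,1]$ by Lemma~\ref{lem:circuit}(b). Proposition~\ref{prop:build} now applies.

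(\emph{ii}) We show by well-founded induction on $u\in\UU_D$ that $|q(w,\kappa)-\lambda_D(u)|\le\alpha_n$ for all $\kappa$ and all words $w$ of type $(u,0)$, where $n$ is the level of $w$. If $u\in D$, use Lemma~\ref{lem:lift}(\emph{i}). Otherwise, the induction hypothesis covers the side children of $w$ and of all its central descendants. If $\lambda_D(uk)=1$ for all $k$, use Lemma~\ref{lem:lift}(\emph{iii}) and Eq.~(\ref{eq:alpha}). If not, let $k$ be the least index with $\lambda_D(uk)=0$. Apply Lemma~\ref{lem:lift}(\emph{ii}) and Eq.~(\ref{eq:step}), starting at the $k$th central descendant of $w$ and working back to $w$. The case $w=\emptyset$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $D=\emptyset$. Setting $\lambda(u)=1$ exactly when $u$ has even length defines a regular labeling. So (\emph{i}) follows from Proposition~\ref{prop:label}(\emph{i}).

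Any two intervals $I_w$ of the same level form a rational repetition of $\mu^\emptyset$. Suppose a Markov lift respects them all. Then $q(wi,\kappa j)$ does not depend on $i$. Lemma~\ref{lem:lift}(\emph{ii}) and Lemma~\ref{lem:circuit}(a) give $q(w,\kappa)\ge1-2\epsilon_n$ for every word of every level $n$. Since $2\epsilon_{n+1}\le\delta_n$, the hypothesis of Lemma~\ref{lem:lift}(\emph{iii}) holds for the empty word. Its correlation is therefore both at least $19/20$ and at most $1/10$, a contradiction.
\end{proof}

For the other two theorems we use a standard consequence of the Borel hierarchy, proved in the Appendix. Subsets of $\UU$ are regarded as points of the compact space $\{0,1\}^\UU$.

\begin{lem}\label{lem:borel}
No Borel subset of $\{0,1\}^\UU$ contains all well-founded $D$ with $\lambda_D(\emptyset)=1$ and no well-founded $D$ with $\lambda_D(\emptyset)=0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
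The words of level less than $n$ involve only finitely many $u\in\UU$. If $D$ and $D'$ agree on these, then $\mu^D$ and $\mu^{D'}$ agree outside a set of times of measure at most $2^{-n}$. Hence $D\mapsto\mu^D$ is continuous, and its image $\mathfrak K$ is compact. Suppose $\psi$ had the stated property. By Proposition~\ref{prop:label}, $|\psi(\mu^D)-\lambda_D(\emptyset)|\le1/3+1/10<1/2$ for every well-founded $D$. The Borel set $\{D\mid\psi(\mu^D)>1/2\}$ then contradicts Lemma~\ref{lem:borel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Use the flows $\mu^D$ for $\omega(r)=\sqrt r$. They all have the same initial marginal $m_0$. We add an inspection at a random time, whose outcome is the terminal cost.

Choose continuous functions $f_k:[0,1]\times\RR^2\to[0,1]$, $k\ge1$, whose integrals determine finite measures. Put $g_{2k-1}\deq f_k$ and $g_{2k}\deq1-f_k$. With $s_j\deq2^{-j}$ and $d_j\deq2^{-j-2}$, the intervals $[s_j-d_j,s_j+d_j]$ are disjoint. Define the probability kernel
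\[
\Gamma_{t,z}\deq\sum_{j\ge1}2^{-j}\Bigl[(1-g_j(t,z))\,\delta_{s_j}+\tfrac12g_j(t,z)\,(\delta_{s_j-d_j}+\delta_{s_j+d_j})\Bigr].
\]
The state is $(z,\zeta)\in\RR^2\times([0,1]\cup\{2\})$. Initially $z_0$ has law $m_0$ and $\zeta_0=2$. The terminal cost is $\zeta_1$, and the generator is
\[
G\varphi(z,\zeta,a,t)\deq a\cdot\nabla_z\varphi(z,\zeta)+1_{\{\zeta=2\}}\int\bigl(\varphi(z,\zeta')-\varphi(z,2)\bigr)\,\Gamma_{t,z}(\D\zeta').
\]
Its domain is spanned by the products $f(z)g(\zeta)$, with $f$ constant or in $C_c^1(\RR^2)$, and $g$ continuous.

Consider any c\`adl\`ag relaxed controlled solution. Applying the martingale property to $f$ and $f^2$ shows that the martingale part of $f(z)$ vanishes, so $z$ is continuous. Also, $\E^t1_{\{\zeta_t=2\}}$ is a non-negative martingale. Hence, under $\QQ\deq\PP[\,\cdot\mid\zeta_1=2]$, we have $\zeta\equiv2$, and $z_t$ has the law $\PP[z_t\in\cdot\mid\zeta_t=2]$. Testing the generator on functions of $\zeta$ shows that $\zeta_1$ has the law
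\begin{equation}\label{eq:costlaw}
\E^{-1}\delta_2+\sum_{j\ge1}2^{-j}\Bigl[(1-\E^{-1}-\theta_j)\,\delta_{s_j}+\tfrac12\theta_j\,(\delta_{s_j-d_j}+\delta_{s_j+d_j})\Bigr],
\end{equation}
where each $\delta$ is a Dirac mass and $\theta_j\deq\int_0^1\E^{-t}\EE^\QQ[g_j(t,z_t)]\,\D t$. Let $\nu^D$ be the measure~(\ref{eq:costlaw}) with $\theta_j$ replaced by $\theta_j^D\deq\int_0^1\E^{-t}\int g_j(t,z)\,m_t^D(\D z)\,\D t$. It depends continuously on $D$.

All measures of the form~(\ref{eq:costlaw}) have the same mean. Taking $s$ very negative in Eq.~(\ref{eq:rho}) therefore gives $\rho_{\nu^D}(\zeta_1)\ge0$. The integral of $(\cdot-s_j)_+$ against~(\ref{eq:costlaw}) equals a constant plus $2^{-j-1}d_j\theta_j$. So $\rho_{\nu^D}(\zeta_1)=0$ implies $\theta_j\le\theta_j^D$ for all $j$. For both sequences, the terms with indices $2k-1$ and $2k$ sum to $1-\E^{-1}$, which forces equality. By the choice of the $f_k$ and continuity in time, the $\QQ$-law of $z$ is then a lift of $\mu^D$.

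Now let $D$ be well-founded, and take a Markov realization $z$ of $\mu^D$. Let $\zeta$ jump at an independent standard exponential time $\tau$, to a value drawn from $\Gamma_{\tau,z_\tau}$. With the control $b^D(t,z_t)$, this is a Markov solution of the martingale problem. Its cost has law $\nu^D$. Thus the optimal value is zero, and an optimal Markov process exists.

Conversely, let $(z,\zeta)$ be any optimal Markov process. Conditioning on its final value preserves the Markov property, so the $\QQ$-law of $z$ is a Markov lift of $\mu^D$. By Proposition~\ref{prop:label}(\emph{ii}), $\EE^\QQ[\sgn(x_0)\sgn(x_1)]>1/2$ exactly when $\lambda_D(\emptyset)=1$. This expectation is a Borel function of the law of $(z,\zeta)$. A Borel selection, composed with $D\mapsto\nu^D$, would therefore contradict Lemma~\ref{lem:borel}.
\end{proof}

\section{Approximation schemes}\label{sec:schemes}

Respecting a given repetition is preserved under weak convergence of two-time laws. Theorem~\ref{thm:local} therefore has the following consequence.

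\begin{cor}\label{cor:schemes}
Let $\mu$ be the flow of Theorem~\ref{thm:local}. Consider a sequence of processes such that each rational repetition of $\mu$ is respected by all but finitely many of them. Then no subsequence converges in finite dimensional distributions to a Markov lift of $\mu$.
\end{cor}

\begin{example}
The usual construction of a realization convolves $m_t$ and $b(t,\cdot)m_t$ in space with a Gaussian, and solves the differential equation whose velocity is the ratio of the two densities \cite[Section 8.2]{AGS}. The resulting processes are Markov and respect all repetitions. They are tight, and their limit points as the variance vanishes are realizations. For our flow, none of these limit points is Markov. For general flows, taking the limit along a fixed free ultrafilter defines a local, time-invariant synthesis rule. So these two requirements can be met if the Markov property is given up.
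\end{example}

\begin{example}
Discretize time with step $1/k!$. On each step choose a coupling of the two endpoint marginals, by any recipe that depends only on the flow over that step, up to translation. Join the couplings into a Markov chain and interpolate linearly. Every rational time is a grid point for large $k$, so Corollary~\ref{cor:schemes} applies. This includes displacement interpolation on these grids, with one optimal coupling fixed for each pair of marginals.
\end{example}

Adaptive and non-uniform schemes are covered by Theorems~\ref{thm:borel} and~\ref{thm:risk}. Pointwise limits of Borel maps are Borel. So no sequence of Borel approximations, and no countable iteration of such limits, converges to a Markov solution in every instance that has one.

\section{Conclusions}\label{sec:concl}

The forward equation determines an optimal cost distribution and a feedback that attains it. We have shown that it does not in general determine Markov transition probabilities by any local, time-invariant rule, or by any Borel rule. Both obstructions occur with a scalar state, a scalar running cost, and a feedback that only just fails Osgood's uniqueness condition. The second also occurs for optimal processes under convex law invariant risk functions.

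Our examples have no diffusion, and we make no claim about non-degenerate diffusions augmented by a running cost. We also have not settled whether every flow has a strong Markov realization, or whether every stationary flow has a time-homogeneous Markov realization.

\appendix
\section{Proofs and auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Parametrize the move affinely by $s\in[0,1]$, so that $|\gamma_v'|\le6r_n$. The points are distinct for $0<s<1$. On this interval put
\[
h(s)\deq6r_n+\sum_{v\ne v'}\frac{|\gamma_v'-\gamma_{v'}'|}{\omega(|\gamma_v(s)-\gamma_{v'}(s)|)}.
\]
For a pair with non-constant difference $d(s)$, let $s_0\in\RR$ minimize $|d|$ over the whole line. Then $|d'|\,|s-s_0|\le|d(s)|\le6r_n$ on $[0,1]$. So this pair contributes at most $2W(6r_n)$ to $\int_0^1h$. By Eq.~(\ref{eq:radii}), $\int_0^1h\le T_{n+1}/3$. Change time by $\D t=Ch(s)\,\D s$, where $C\ge1$ makes the total time equal to $T$. Both inequalities follow.
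\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:build}]
Let $q$ be any consistent function. One exists, namely $q\equiv1$. For $M\ge1$, let $R_M$ be the union of the intervals $J_{w,i}$ with $w$ active and $I_w$ with $w$ erasing, over all words of level less than $M$. We define a process on $R_M$, started uniformly at $\pm r_0\ee$, with fresh randomness at each choice. Suppose it enters an interval $I_w$ of level $n$ at $p(\kappa)+\sigma r_n\ee$.
\begin{itemize}
\item If $n=M$, it leaves at $p(\kappa)+\sigma'r_n\ee$, where $\sigma'=\sigma$ with probability $(1+q(w))/2$.
\item If $n<M$ and $w$ is erasing, it follows the erasure and chooses $\sigma'$ in the same way at the midpoint.
\item If $n<M$ and $w$ is active, it picks $v$ uniformly among those with $\sigma_*(v)=\sigma$. It then follows the transfers, and crosses each $I_{wi}$ by these same rules.
\end{itemize}
The marginals on $R_M$ are $m_t^D$. In the last case the transition from $\sigma$ to $\sigma'$ is doubly stochastic, and by consistency it has correlation $q(w)$. So the laws for different $M$ are compatible. They define a process on $R_\infty\deq\bigcup_MR_M$, a set of full measure.

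The paths have speed at most one on the intervals that make up $R_M$. Across each gap of $R_M$ they move by at most $2r_M\le T_M$. Hence they are $1$-Lipschitz and extend to $[0,1]$. They satisfy $\dot z=b^D(t,z)$ almost everywhere. By continuity, their marginals are $m_t^D$ at singular times too. The chain rule gives Eq.~(\ref{eq:KFE}), so $\mu^D$ is an $\omega$-flow and the process is a realization.

Now suppose $q$ vanishes on erasing words and satisfies Eq.~(\ref{eq:criterion}). On each $R_M$, the current position determines everything that the later choices depend on. So the process is Markov on $R_\infty$. By continuity, the extended process has the Markov property at every time in $R_\infty$.

Let $t$ be singular, with branch $(w_n)$. Let $F$ and $F'$ be functions of the positions at finitely many times of $R_\infty$, respectively before and after $t$, both bounded by one. Take $n$ so large that these times lie outside $I_{w_n}$. By the Markov property at the endpoints of this interval,
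\[
\EE[FF']=\EE\bigl[f(\kappa_{w_n},\sigma_{w_n})\,f'(\kappa_{w_n},\sigma'_{w_n})\bigr]
\]
for functions $f,f'$ bounded by one. Modify the process by drawing the exit sign of $I_{w_{n+1}}$ uniformly and independently. This leaves $f$ and $f'$ unchanged and replaces the correlation $q(w_n)$ by $\tilde q_n$. In the modified process, the parts before and after $I_{w_{n+1}}$ keep their laws and are conditionally independent given $\kappa_{w_{n+1}}$. Therefore
\[
\Bigl|\EE[FF']-\EE\bigl[\EE[F\mid\kappa_{w_{n+1}}]\,\EE[F'\mid\kappa_{w_{n+1}}]\bigr]\Bigr|\le|q(w_n)-\tilde q_n|.
\]
Eq.~(\ref{eq:criterion}) and martingale convergence give $\EE[FF']=\EE[\EE[F\mid z_t]\,\EE[F'\mid z_t]]$. By continuity of the paths and a monotone class argument, this extends to all bounded functions of the past and of the future. This is the Markov property at $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:borel}]
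Call $B\subset\{0,1\}^\NN$ \emph{coded} if there is a continuous map $\xi\mapsto D_\xi$, with well-founded values, such that $\lambda_{D_\xi}(\emptyset)=1_B(\xi)$. The set $D=\{\emptyset\}$ has root label $0$, and the set of all sequences of length one has root label $1$. So clopen sets are coded. If $B_k$ is coded by $D^k_\xi$ for each $k\ge0$, then $D_\xi\deq\{ku\mid k\ge0,\ u\in D_\xi^k\}$ codes the union of the complements of the $B_k$. Hence the coded sets are closed under complements and countable unions, and every Borel set is coded.

If a separating Borel set existed, every Borel subset of $\{0,1\}^\NN$ would be a continuous preimage of it. All Borel sets would then belong to one level of the Borel hierarchy, contrary to \cite[Theorem 22.4]{Kechris}.
\end{proof}

\end{document}
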